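\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mb}{\overline{M}}

\begin{document}

\title{When More Harvested Energy Postpones the Optimal Update\\ of a Sensor with Paid Backup and Random Blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor with a finite battery, Bernoulli energy arrivals and a paid backup supply sends updates over a channel that is blocked independently in each slot with probability $p$. The policy minimizing the average Age of Information (AoI) plus backup cost has one age threshold per battery level. We ask at which levels harvesting can make the sensor wait longer. The empty-battery threshold is given by an exact formula in the optimal cost and is nondecreasing in the harvesting probability. The full-battery threshold is nonincreasing. The levels in between depend on the channel. For suitable price, harvesting probability and capacity, the threshold of level $q\ge1$ exceeds its no-harvesting value if $q<1/(2(1-p))$. This never happens if $q\ge5/(1-p)$ or if $p\le1/4$. We also determine all scaled thresholds as $p\to1$ with a fixed battery and a price proportional to $1/(1-p)$.
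\end{abstract}

\section{Introduction}

The Age of Information (AoI) measures how stale the knowledge of a monitor is \cite{kaul}. A sensor that lives on harvested energy keeps the AoI low by waiting until it reaches a threshold before spending a packet of energy. For Poisson arrivals and a perfect channel, the optimal thresholds decrease with the battery level, and the smallest one equals the optimal average age \cite{bacinoglu,arafa}. For a unit battery with erasures and feedback, the best threshold-greedy policy has a threshold equal to its average age minus $p/(1-p)$ \cite{feedback}. In these models a change of time scale shows that every threshold is inversely proportional to the harvesting rate. More energy means earlier updates.

Wang, Peng, Chen and Zhou \cite{source,followup} added a paid backup supply to a slotted model and proved that a threshold policy remains optimal. In a simulation in \cite{source}, raising the harvesting probability lowered most thresholds but raised the threshold of the empty battery. They called this abnormal, and attributed it to the sensor waiting for free energy instead of buying it.

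That explanation suggests that only the empty battery is affected, since a sensor with stored energy pays nothing for its next attempt. To our knowledge, neither the observation nor this suggestion has been analyzed. The counterexamples of \cite{sayedana} concern monotonicity in the state, for a delay objective. The usual approach to parameter changes propagates one inequality through value iteration \cite{koole,cil}, whereas here the thresholds move in opposite directions.

We show that the observation always holds, and that the suggestion fails when blocking is frequent. Our contributions are as follows.
\begin{itemize}
\item Let $g$ be the optimal cost, $\lambda$ the harvesting probability and $c$ the weighted backup price. The empty-battery threshold is exactly $\lceil g+\lambda c-1/(1-p)\rceil$, and is nondecreasing in both $\lambda$ and $p$. The full-battery threshold is nonincreasing in $\lambda$.
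\item The number of nonempty levels whose thresholds can exceed the no-harvesting threshold is zero for $p\le1/4$, positive for $p>1/2$, and of exact order $1/(1-p)$ as $p\to1$.
\item At a nonempty level the excess is always less than $1/(1-p)$ slots. An explicit heavy-blocking limit shows that this order is attained, and that one threshold can first rise and then fall with $\lambda$.
\end{itemize}

\section{System Model and Problem Formulation}

\subsection{System Model Overview}

We use the model of \cite{source} with unit energy packets. At the start of slot $t$ the sensor knows the age $\Delta[t]\ge1$ and the battery level $q[t]\in\{0,\dots,B\}$, where $1\le B<\infty$. It either stays idle ($a[t]=0$) or attempts an update ($a[t]=1$). An attempt succeeds with probability
\[
s=1-p .
\]
The next age is $1$ after a success and $\Delta[t]+1$ otherwise.

An attempt uses a stored packet if there is one. Otherwise it uses the backup, at a cost $c>0$ (written $\omega C_r$ in \cite{source}). A new packet then arrives with probability $\lambda$, and overflows if the battery is full. Arrivals and channel states are independent across slots and of each other. Throughout, $0\le\lambda<1$ and $0\le p<1$.

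\subsection{Problem Formulation}

The optimal cost over all causal policies is
\[
g=\inf_\pi\limsup_{T\to\infty}\frac1T\,\E_\pi\sum_{t=0}^{T-1}\bigl(\Delta[t]+c\,a[t]\,\mathbf 1\{q[t]=0\}\bigr).
\]
Attempting in every slot minimizes the age and uses the backup in a fraction $1-\lambda$ of the slots. Hence
\begin{equation}\label{gbounds}
1/s\le g\le 1/s+(1-\lambda)c .
\end{equation}

\section{Optimal Policy Analysis}

\subsection{Markov Decision Process Formulation}

Let $V(\Delta,q)$ be the relative value function. For $\Delta\ge0$ define
\begin{align*}
W(\Delta,q)&=\lambda V(\Delta+1,\min\{q+1,B\})+(1-\lambda)V(\Delta+1,q),\\
G(\Delta,q)&=W(\Delta,q)-pW(\Delta,q-1)-sW(0,q-1),
\end{align*}
with the convention $W(\Delta,-1)=W(\Delta,0)+c$. Thus $G$ is the advantage of attempting over idling. With $G^+=\max\{G,0\}$, the Bellman equation is
\begin{equation}\label{bellman}
g+V(\Delta,q)=\Delta+W(\Delta,q)-G^+(\Delta,q),\qquad \Delta\ge1 .
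\end{equation}
We break ties in favor of attempting, so the thresholds are
\[
\Delta_q=\min\{\Delta\ge1:G(\Delta,q)\ge0\}.
\]

The analysis rests on the value of one more packet. For $0\le q<B$ put
\begin{align*}
m(\Delta,q)&=V(\Delta,q)-V(\Delta,q+1), & M(\Delta,q)&=W(\Delta,q)-W(\Delta,q+1),\\
S(\Delta,q)&=s[W(\Delta,q)-W(0,q)], & \Mb(\Delta,q)&=pM(\Delta,q-1)+sM(0,q-1).
\end{align*}
We set $M(\Delta,-1)=c$, $m(\Delta,B)=0$ and $m(0,q)=M(0,q)$. The definitions give
\begin{gather}
M(\Delta,q)=\lambda m(\Delta+1,q+1)+(1-\lambda)m(\Delta+1,q),\label{Mavg}\\
G(\Delta,q)=S(\Delta,q)-\Mb(\Delta,q),\qquad G(\Delta,q+1)=S(\Delta,q)-M(\Delta,q).\label{GS}
\end{gather}

The first lemma collects the structure we need. The monotonicity of $G$ in $\Delta$ is the result of \cite{source}.

\begin{lemma}\label{structure}
Equation \eqref{bellman} has a solution $V=O(\Delta)$ with the following properties.
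\begin{enumerate}
\item[(a)] $G$ is nondecreasing in $\Delta$ and in $q$, and $\Delta_B\le\dots\le\Delta_0<\infty$. These thresholds are optimal.
\item[(b)] $m$ and $M$ are nondecreasing in $\Delta\ge0$. For $0\le q<B$ we have $0\le M\le m\le\Mb\le c$ and
\begin{equation}\label{cases}
m(\Delta,q)=\begin{cases}
M(\Delta,q),&\Delta<\Delta_{q+1},\\
S(\Delta,q),&\Delta_{q+1}\le\Delta<\Delta_q,\\
\Mb(\Delta,q),&\Delta\ge\Delta_q .
\end{cases}
\end{equation}
\item[(c)] $m(\Delta,q)\le p\,m(\Delta,q-1)+s\,m(0,q-1)$ for $1\le q\le B$. In particular, $m$ is nonincreasing in $q$.
\end{enumerate}
Such a solution is unique once $V(1,0)=0$, and it is continuous in $(\lambda,c)$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appA}.
\end{IEEEproof}

Now define
\[
z(\Delta,q)=g+\lambda m(\Delta,q),\qquad w(\Delta,q)=W(\Delta,q)-W(\Delta-1,q).
\]
The function $z$ inherits the monotonicity of $m$ and the inequality in Lemma \ref{structure}(c).

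\begin{lemma}\label{identities}
For $\Delta\ge1$ we have $p\,w(\Delta,q-1)\le w(\Delta,q)\le w(\Delta,q-1)$ and
\begin{equation}\label{wz}
w(\Delta,q)=z(\Delta,q)-\Delta+G^+(\Delta,q)\ \ge\ 1/s .
\end{equation}
If $\Delta\ge\Delta_0$, then $w(\Delta,\cdot)=1/s$ and $M(\Delta,\cdot)=M(\Delta-1,\cdot)$. If $\Delta\ge\Delta_q$, then
\begin{equation}\label{lookahead}
G(\Delta-1,q)=\Delta+p\,w(\Delta,q-1)-z(\Delta,q).
\end{equation}
If $\Delta\ge\Delta_q$ and $1\le q<B$, then
\begin{align}
w(\Delta,q)&=1+p[\lambda w(\Delta+1,q)+(1-\lambda)w(\Delta+1,q-1)],\label{wrec}\\
G(\Delta,q)&=s[\Delta+1-z(0,q-1)]+p[\lambda G^+(\Delta+1,q)+(1-\lambda)G^+(\Delta+1,q-1)].\label{Grec}
\end{align}
Finally, $z(0,0)>\Delta_1$ whenever $\Delta_1\ge2$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

\subsection{The Empty Battery and the Full Battery}

Put
\[
c_n=n+\frac{s\,n(n-1)}2,\qquad \Delta^*=\min\{n\ge1:c_n\ge c\}.
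\]
The prices $c_n$ are the known Whittle indices of a source without a battery \cite{kadota}.

\begin{theorem}\label{empty}
Let $\theta=g+\lambda c-1/s$. Then
\[
\Delta_0=\lceil\theta\rceil,\qquad \lambda c\le\theta\le c .
\]
The quantities $\theta$ and $\Delta_0$ are nondecreasing in $\lambda$ and in $p$, and $g$ is nonincreasing in $\lambda$. At $\lambda=0$ every threshold equals $\Delta^*$. For $\lambda$ close to $1$ we have $\Delta_0=\lceil c\rceil$.
\end{theorem}
\begin{IEEEproof}
For $\Delta\ge\Delta_0$ we have $m(\Delta,0)=c$ by \eqref{cases}, and $w(\Delta,-1)=w(\Delta,0)=1/s$. So \eqref{lookahead} gives
\begin{equation}\label{G0}
G(\Delta,0)=\Delta-\theta,\qquad \Delta\ge\Delta_0-1 .
\end{equation}
Also $G(\Delta_0-1,0)<0\le G(\Delta_0,0)$, even when $\Delta_0=1$, because $G(0,0)=-c$. Hence $\Delta_0=\lceil\theta\rceil$. The bounds on $\theta$ are \eqref{gbounds}, and they imply the last claim.

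Comparing \eqref{G0} with $G(\Delta_0-1,0)=S(\Delta_0-1,0)-c$ gives
\begin{equation}\label{price}
c=\theta+\sum_{\Delta=1}^{\Delta_0-1}\bigl(s[z(\Delta,0)-\Delta]-1\bigr),
\end{equation}
where every summand is nonnegative by \eqref{wz}. At $\lambda=0$ this reads $c=\theta+s\sum_{\Delta\ge1}(\theta-\Delta)^+$. The right side increases strictly in $\theta$ and equals $c_n$ at $\theta=n$. So $\Delta_0=\Delta^*$. In this case $V(\Delta,q)=V(\Delta,0)-cq$ solves \eqref{bellman}, and all thresholds agree.

Next, keep $V$ fixed and replace $\lambda$ by $\lambda'>\lambda$. The value of each action falls by an amount in $[0,(\lambda'-\lambda)c]$, because $0\le m\le c$. Average the Bellman inequalities over the stationary laws, at rate $\lambda'$, of the new and the old optimal policy. This gives $g-(\lambda'-\lambda)c\le g'\le g$, which proves both claims about $\lambda$.

Finally, replace $p$ by $p'=1-s'>p$. The value of attempting rises by
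\[
(p'-p)[W(\Delta,q-1)-W(0,q-1)]\ge(p'-p)\Delta/s .
\]
Under the optimal policy for $p'$, stationarity of the age gives $s'\,\E[a\Delta]=1$. Averaging as before, $g'-g\ge(p'-p)/(ss')=1/s'-1/s$.
\end{IEEEproof}

For a large price, harvesting therefore moves $\Delta_0$ from about $\sqrt{2c/s}$ to about $c$. To treat the full battery we need a sensitivity bound. A dot denotes $d/d\lambda$.

\begin{lemma}\label{sensitivity}
The range $[0,1)$ of $\lambda$ splits into finitely many points and open intervals. On each interval all thresholds are constant, $g$ and $V$ are differentiable, and
\[
\frac{d}{d\lambda}G^+(\Delta,q)\ge-m(\Delta,q),\qquad \Delta\ge1,\ 0\le q<B .
\]
If $p=0$, then also $\dot z(0,q)\le0$ for all $q$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appC}.
\end{IEEEproof}

\begin{theorem}\label{full}
The threshold $\Delta_B$ is nonincreasing in $\lambda$, and $p\lambda(\Delta_B-1)<1$. If $p=0$, then $\Delta_q$ is nonincreasing in $\lambda$ for every $q\ge1$.
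\end{theorem}
\begin{IEEEproof}
Consider an interval of Lemma \ref{sensitivity} on which $\Delta_q=N$. By continuity, $\Delta_q\le N$ at its right endpoint, if that endpoint is below $1$. It suffices to show that $G(N-1,q)$ is nondecreasing on the interval when $N\ge2$. It is then negative at the left endpoint, so $\Delta_q\ge N$ there.

\textbf{Case 1.} $q=B$. Write $\Gamma=G(N-1,B)<0$, $\mu=m(N,B-1)$ and $H=G^+(N,B-1)$. By \eqref{lookahead} and \eqref{wz},
\begin{equation}\label{top1}
\Gamma=s(N-g)+p\lambda\mu+pH .
\end{equation}
By \eqref{Mavg} and \eqref{cases}, $m(\Delta,B-1)=(1-\lambda)^{N-\Delta}\mu$ for $\Delta\le N$. Sum \eqref{wz} to evaluate $S(N-1,B-1)$, and use \eqref{GS}. This gives
\begin{equation}\label{top2}
\Gamma=s(N-1)(g-N/2)-\psi\mu,\qquad \psi=p(1-\lambda)+s(1-\lambda)^N .
\end{equation}
Equation \eqref{top1} shows that $g>N$. Eliminating $\mu$,
\[
0>(\psi+p\lambda)\Gamma\ge s\psi(N-g)+sp\lambda(N-1)(g-N/2).
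\]
If $p\lambda(N-1)\ge\psi$, the right side would be at least $s\psi N/2>0$. So $p\lambda(N-1)<\psi\le1$. This part of the argument holds at every $\lambda$.

Now differentiate \eqref{top1} and \eqref{top2}. Since $\dot H\ge-\mu$ by Lemma \ref{sensitivity}, and $\dot\psi\le0$,
\[
\dot\Gamma\ge-s\dot g+p\lambda\dot\mu,\qquad \dot\Gamma\ge s(N-1)\dot g-\psi\dot\mu .
\]
Therefore $(\psi+p\lambda)\dot\Gamma\ge-s\dot g\,[\psi-p\lambda(N-1)]\ge0$.

\textbf{Case 2.} $p=0$ and $1\le q<B$. By \eqref{lookahead} and \eqref{cases}, $G(N-1,q)=N-z(0,q-1)$. This is nondecreasing by Lemma \ref{sensitivity}.
\end{IEEEproof}

\subsection{The Levels in Between}

Call level $q$ \emph{postponed} if $\Delta_q>\Delta^*$. At such a level the sensor waits longer than it would with no harvester at all. A delivery takes $1/s$ attempts on average, so one may expect a much smaller store of packets to behave like an empty battery. The next two theorems confirm that $1/s$ is the right scale.

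\begin{theorem}\label{upper}
If a level $q\ge1$ is postponed, then
\[
\Delta_q<\Delta^*+\frac1s,\qquad p>\frac14,\qquad q<\frac5s .
\]
\end{theorem}
\begin{IEEEproof}
We have $\lambda>0$ and $\Delta_0\ge\Delta_1\ge\Delta_q>\Delta^*$. For an integer $n$ with $\Delta^*\le n<\Delta_0$, put $Z_n=z-n-1/s$. Drop the terms with $\Delta>n$ from \eqref{price} and use $c\le c_n$. This gives
\begin{equation}\label{balance}
\theta-n+s\sum_{\Delta=1}^{n}Z_n(\Delta,0)\le0 .
\end{equation}
Since $\theta>n$ and $z$ is nondecreasing in age, $Z_n(0,0)<0$. Also, \eqref{lookahead} and $w\ge1/s$ show that
\begin{equation}\label{positive}
Z_{N-1}(N,j)>0\quad\text{if }N=\Delta_j>\Delta^* .
\end{equation}

\textbf{Step 1. Bounds on $\Delta_1$.} Taking $n=\Delta^*$ and using Lemma \ref{identities}, we get $\Delta_1<z(0,0)<\Delta^*+1/s$. This proves the first claim.

Now take $n=\Delta_1-1$. As $z(\Delta,0)>\Delta_1$, we have $Z_n(\Delta,0)>-p/s$. So \eqref{balance} gives $\lambda c\le\theta\le(1+p)n$. On the other hand, $G(n,0)<0$ gives
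\[
c>S(n,0)=s\sum_{\Delta=1}^n[z(\Delta,0)-\Delta]\ge s\,n\Delta_1/2 .
\]
Together these yield
\begin{equation}\label{load}
\lambda\Delta_1<2(1+p)/s=4/s-2 .
\end{equation}

\textbf{Step 2. $p>1/4$.} Let $N=\Delta_1$, $Z=Z_{N-1}$ and $R=Z(N,0)-Z(0,0)\ge0$. By \eqref{positive} and Lemma \ref{structure}(c), $pZ(N,0)+sZ(0,0)>0$. That is, $Z(0,0)>-pR$.

For $0\le\Delta<N$, \eqref{Mavg} and \eqref{cases} give $Z(\Delta,0)=\lambda Z(\Delta+1,1)+(1-\lambda)Z(\Delta+1,0)$. Let $d_\Delta=Z(\Delta,0)-Z(\Delta-1,0)$ and $\rho=1/(1-\lambda)$. Because $Z(\cdot,1)$ is nondecreasing, $d_\Delta\ge(1-\lambda)d_{\Delta+1}$ for $1\le\Delta<N$. So $d_\Delta/\rho^\Delta$ is nonincreasing on $\{1,\dots,N\}$, and on this range
\[
Z(\Delta,0)\ge Z(0,0)+Rt_\Delta,\qquad t_\Delta=\frac{\rho^\Delta-1}{\rho^N-1}.
\]
Since $m\le c$, we have $\theta-(N-1)\ge Z(N,0)$. So \eqref{balance} implies
\begin{equation}\label{contra}
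0\ge Z(N,0)+s\sum_{\Delta=1}^{N-1}Z(\Delta,0)>sR\Bigl[\sum_{\Delta=1}^Nt_\Delta-p(N-1)\Bigr].
\end{equation}
Put $\varphi(x)=1/x-1/(e^x-1)$. As $\rho\ge e^\lambda$,
\[
\sum_{\Delta=1}^Nt_\Delta=\frac1\lambda-\frac N{\rho^N-1}\ge N\varphi(\lambda N).
\]
The function $\varphi$ is decreasing, since $\varphi'(x)=(2\sinh(x/2))^{-2}-x^{-2}$. If $p\le1/4$, then $\lambda N<10/3$ by \eqref{load}, and $\varphi(10/3)>0.26>p$. This contradicts \eqref{contra}.

\textbf{Step 3. $q<5/s$.} Suppose $q\ge5/s$. Let $N=\Delta_q$, $Z=Z_{N-1}$ and $j=\lceil\lambda N\rceil+1$. By \eqref{load}, $j<4/s$, so $q-j>1/s$. Put $\kappa=-Z(0,j)\ge-Z(0,0)>0$. For $j\le i<q$, Lemma \ref{structure}(c) gives
\[
Z(N,i+1)+\kappa\le p\,[Z(N,i)+\kappa].
\]
By \eqref{positive}, it follows that $Z(N,j)+\kappa>\kappa p^{-1/s}\ge e\kappa$. Hence $Z(N,i)>\kappa$ for all $i\le j$.

Let $X_\Delta$ be the number of arrivals in $\Delta$ slots. Since $m\ge M$, the process $Z(\Delta,X_\Delta)$, stopped when $X_\Delta=j$ or $\Delta=N$, is a supermartingale. Its final value is at least $-\kappa$, and it exceeds $\kappa$ if $X_N<j$. Every median of $X_N$ is at most $\lceil\lambda N\rceil$ \cite{kaas}, so $\Pr\{X_N<j\}\ge1/2$. Thus $Z(0,0)\ge0$, a contradiction.
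\end{IEEEproof}

For the converse we use a large battery and a harvest just below the consumption of the no-harvesting policy.

\begin{lemma}\label{large}
Fix $p$ and $n\ge2$, and let $c=c_n$ and $\lambda=1/(1+sn)$. Then $\theta>n$ for every $B$. For every fixed $j$, $m(\Delta,j)\to c$ uniformly in $\Delta\ge0$ as $B\to\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appD}.
\end{IEEEproof}

\begin{theorem}\label{lower}
Let $1\le q<1/(2s)$. Let $n\ge3$ satisfy
\begin{equation}\label{ncond}
\nu_n\Bigl(1-\frac{q^2}{pn}\Bigr)>q,\qquad\text{where }\nu_n=\frac{s\,n(n-1)}{2(1+sn)^2},
\end{equation}
as every large $n$ does. Take $c=c_n$ and $\lambda=1/(1+sn)$. Then $\Delta_q=\Delta^*+1$ for all sufficiently large $B$.
\end{theorem}
\begin{IEEEproof}
Here $\Delta^*=n$. Put $\eta=\theta-n>0$ and $\xi=\lambda(c-m)$, so that $Z_n=\eta-\xi$. Let $X_i$ be binomial with parameters $i$ and $\lambda$.

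\textbf{Step 1. Equations at the low levels.} By Lemma \ref{large} and \eqref{balance}, $\eta\to0$ as $B\to\infty$. So $\Delta_0=n+1$ for large $B$, and \eqref{balance} holds with equality:
\begin{equation}\label{exact}
\eta\,(n+1/s)=\sum_{\Delta=1}^n\xi(\Delta,0).
\end{equation}
We have $G(n-1,0)\le G(n,0)-1<-1$. By \eqref{GS} and Lemma \ref{large}, $G(n-1,j)-G(n-1,0)\to0$. So $\Delta_j\in\{n,n+1\}$ for each fixed $j$ and large $B$. The identities below hold in the same sense.

Let $u_j=\xi(n+1,j)$. This sequence is nondecreasing and $u_0=0$. By \eqref{lookahead},
\[
G(n,j)=u_j-\eta .
\]
By \eqref{GS} and \eqref{cases}, $\Mb(n,j)-m(n,j)=(-G(n,j))^+-(-G(n,j+1))^+$. By Lemma \ref{identities}, $\Mb(n,j)=m(\Delta,j)$ for all $\Delta\ge n+1$. Therefore
\[
\xi(n,j)=u_j+\sigma_j,\qquad \sigma_j=\lambda[(\eta-u_j)^+-(\eta-u_{j+1})^+]\in[0,\lambda\eta].
\]
The first and third cases of \eqref{cases} now give
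\begin{align}
\xi(\Delta,j)&=\E\,(u+\sigma)_{j+X_{n-\Delta}},&&0\le\Delta\le n,\label{xi}\\
u_j&=p[\lambda u_j+(1-\lambda)u_{j-1}]+s\,\E\,(u+\sigma)_{j-1+X_n},&&j\ge1.\label{urec}
\end{align}

\textbf{Step 2. A limit.} Suppose that $\Delta_q\le n$, that is, $u_q\ge\eta$, for infinitely many $B$. By \eqref{exact} and \eqref{xi}, $\lambda u_1\le\eta(n+1/s)$. By \eqref{urec}, $s\lambda^nu_{j+1}\le u_j$. So each ratio $u_j/\eta$ is bounded in $B$.

Divide by $\eta$ and pass to a diagonal subsequence. We obtain a nondecreasing infinite sequence $(u_j)$ satisfying \eqref{exact}--\eqref{urec} with $\eta=1$. It has $u_0=0$, $u_q\ge1$ and $\sigma_j=0$ for $j\ge q$.

\textbf{Step 3. The limit is nearly convex.} Let $\delta_j=u_j-u_{j-1}\ge0$. Subtracting $u_{j-1}$ from \eqref{urec} and solving for $\delta_j$ gives
\begin{equation}\label{delta}
\delta_j=\sum_{i=1}^{n-1}\alpha_i\delta_{j+i}+\epsilon_j,\qquad
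\alpha_i=\frac{s\Pr\{X_n>i\}}{L},\qquad \epsilon_j=\frac{s\,\E\,\sigma_{j-1+X_n}}{L},
\end{equation}
where $L=1-p\lambda-s\Pr\{X_n>0\}\ge p(1-\lambda)$. All $\alpha_i$ are positive, and their sum is below $1$ because $p\lambda+sn\lambda<1$. Moreover $0\le\epsilon_j\le1/(pn)$, and $\epsilon_j=0$ for $j>q$.

Let $\zeta>1$ solve $\sum_i\alpha_i\zeta^i=1$, and let $A$ be the companion matrix of \eqref{delta}. It is primitive, with Perron vector $(1,\zeta,\dots,\zeta^{n-2})$. For $j>q$, the vector $(\delta_j,\dots,\delta_{j+n-2})$ lies in $A^l\,\mathbb R_+^{n-1}$ for every $l$. By the Perron--Frobenius theorem these cones shrink to the Perron ray. Hence $\delta_j=K\zeta^j$ for all $j>q$, with some $K\ge0$.

Downward induction in \eqref{delta} then gives $0\le\delta_j-K\zeta^j\le q/(pn)$ for $1\le j\le q$. So the convex function $f(x)=K\zeta(\zeta^x-1)/(\zeta-1)$ satisfies
\[
f(0)=0,\qquad f(j)\le u_j\ \text{ for all }j,\qquad f(q)\ge1-q^2/(pn).
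\]
Apply Jensen's inequality in \eqref{exact}, placing the missing mass at $0$. Since $\nu_n>q$,
\[
1\ge\frac1{n+1/s}\sum_{i=0}^{n-1}\E f(X_i)\ge f(\nu_n)\ge\frac{\nu_n}{q}f(q).
\]
This contradicts \eqref{ncond}.
\end{IEEEproof}

The effect is not caused by tie-breaking. By continuity, $G(n,q)<0$ persists for prices slightly below $c_n$, and there $n$ is the only optimal threshold without harvesting.

Let $D(p)$ be the largest level $q\ge1$ that is postponed for some $(B,c,\lambda)$, and let $D(p)=0$ if there is none. Theorems \ref{upper} and \ref{lower} give
\[
\Bigl\lceil\frac1{2(1-p)}\Bigr\rceil-1\ \le\ D(p)\ <\ \frac5{1-p},\qquad\text{and}\qquad D(p)=0\ \text{ for }p\le\frac14 .
\]

\subsection{Heavy Blocking}

Theorem \ref{lower} moves a threshold by one slot and needs a large battery. Under heavy blocking the effect is much larger, and $B=2$ is enough. For $C>0$ and $0<\lambda<1$, define $\tau(\lambda)$ by
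\[
\int_0^{\tau(\lambda)}h_\lambda(r)\,dr=C,\qquad h_\lambda(r)=1+\frac{1-\lambda}{\lambda}\bigl(1-e^{-\lambda r}\bigr).
\]
For $r>0$, $h_\lambda(r)$ decreases strictly in $\lambda$. So $\tau$ increases strictly, starting from $\tau(0+)=\sqrt{1+2C}-1$. For $c=C/s$, this starting value is also the limit of $s\Delta^*$ as $s\to0$.

\begin{theorem}\label{heavy}
Fix $B\ge2$, $C>0$ and $0<\lambda<1$. Let $c=C/s$ and $p\to1$. Then $sg\to\tau(\lambda)+1-\lambda C$, and
\[
s\Delta_q\to\begin{cases}
\tau(\lambda),&q=0,\\
\tau(\lambda)-(\lambda C-1)^+,&1\le q<B,\\
0,&q=B.
\end{cases}
\]
The limit for $1\le q<B$ increases strictly in $\lambda$ while $\lambda C\le1$, and is nonincreasing afterwards.
\end{theorem}
\begin{IEEEproof}
\textbf{Case 1.} $q=B$. Theorem \ref{full} gives $\Delta_B=O(1)$.

\textbf{Case 2.} $q=0$. By Theorem \ref{empty}, $\Delta_0$ is of order $1/s$. For $1\le\Delta<\Delta_0$ we have $w(\Delta,0)\le g+\lambda c=O(1/s)$ and $p^Bw(\Delta,0)\le w(\Delta,j)\le w(\Delta,0)$. So, uniformly in $\Delta$ and $j$,
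\[
w(\Delta,j)=w(\Delta,0)+O(1),\qquad S(\Delta,j)=S(\Delta,0)+O(1).
\]
If $\Delta_B\le\Delta<\Delta_0$, some $j$ satisfies $\Delta_{j+1}\le\Delta<\Delta_j$. Applying \eqref{cases} and \eqref{wz} at that level gives
\begin{equation}\label{euler}
w(\Delta,0)=g+\lambda S(\Delta,0)-\Delta+O(1).
\end{equation}

Take a subsequence along which $sg\to\gamma$ and $s\theta\to t$, so that $\gamma+\lambda C=t+1$. The linear interpolations of $s\Delta\mapsto sS(\Delta,0)$ are uniformly Lipschitz. By \eqref{euler} and \eqref{G0}, any limit $Y$ satisfies
\[
Y'(r)=\gamma+\lambda Y(r)-r\ \text{ on }[0,t],\qquad Y(0)=0,\qquad Y(t)=C .
\]
Thus $Y''=\lambda Y'-1$ and $Y'(t)=1$, which gives $Y'(r)=h_\lambda(t-r)$. Integrating shows that $t=\tau(\lambda)$. This identifies the limits of $s\Delta_0$ and $sg$.

\textbf{Case 3.} $1\le q<B$. The claimed limit is $\min\{t,\gamma\}$. Equation \eqref{euler} at $\Delta=\Delta_B$ gives $z(0,0)\le z(\Delta_B,0)=g+O(1)$. By the last part of Lemma \ref{identities},
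\[
\Delta_q\le\Delta_1\le\min\{\theta,g\}+O(1).
\]
For the lower bound, iterate \eqref{Grec} from $(\Delta_q,q)$ until the level reaches $0$. The number $I$ of steps is a sum of $q$ independent geometric variables with parameter $1-\lambda$, so its law does not depend on $p$. Using $z\ge g$, $p\le1$ and $G^+(\Delta,0)=(\Delta-\theta)^+$, we get
\[
0\le G(\Delta_q,q)\le s(\Delta_q+1-g)+\E\bigl[sI(\Delta_q+I-g)^++(\Delta_q+I-\theta)^+\bigr].
\]
Fix $\varepsilon>0$. If $\Delta_q\le\min\{\theta,g\}-\varepsilon/s$, the right side is at most $-\varepsilon+s+\E[(I+1)(I-\varepsilon/s)^+]$. This is negative for small $s$, which proves the limit.

For $\lambda C\le1$ the limit is $\tau(\lambda)$. For $\lambda C\ge1$ it is $\lim sg$, which is nonincreasing in $\lambda$ by Theorem \ref{empty}.
\end{IEEEproof}

\section{Numerical Result}

The numbers in this section are evaluations of the formulas above. No simulation is involved.

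Take $p=3/4$, $q=1$ and $n=16$ in Theorem \ref{lower}. The left side of \eqref{ncond} equals $1.1$, and the parameters are $c=46$ and $\lambda=0.2$. Without harvesting, the sensor starts transmitting at age $16$. With harvesting and a sufficiently large battery, a sensor that holds one free packet waits until age $17$.

Table \ref{tab} evaluates Theorem \ref{heavy} for $C=2$. All intermediate thresholds rise by about $24\%$ up to $\lambda=1/2$, and then fall. At the peak, $\tau$ solves $\tau+e^{-\tau/2}=2$, so $\tau>1.5$, whereas $\tau(0+)=\sqrt5-1<1.25$. Hence $\Delta_q-\Delta^*>1/(4s)$ for $p$ close to $1$. The first bound of Theorem \ref{upper} is therefore tight within a factor of four in this limit.

\begin{table}[h]
\centering
\caption{Limits of the scaled thresholds as $p\to1$ with $c=2/(1-p)$}
\label{tab}
\begin{tabular}{c|ccccc}
$\lambda$&0&0.25&0.5&0.75&0.9\\\hline
$s\Delta_0$&1.24&1.37&1.54&1.74&1.89\\
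$s\Delta_q$, $1\le q<B$&1.24&1.37&1.54&1.24&1.09\\
$s\Delta_B$&1.24&0&0&0&0
\end{tabular}
\end{table}

\section{Conclusion}

With a paid backup, a better harvester never lowers the empty-battery threshold and never raises the full-battery threshold. On a perfect channel, every nonempty level follows the full battery. Frequent blocking can spread the behavior of the empty battery to order $1/(1-p)$ levels, and can delay a battery-powered update by order $1/(1-p)$ slots. Neither order can be exceeded.

Two questions remain open. We do not determine whether a nonempty level can be postponed when $1/4<p\le1/2$. Also, Theorem \ref{upper} compares each harvesting probability with $\lambda=0$. For the intermediate levels, monotonicity between any two positive harvesting probabilities is proved only when $p=0$.

\section{Appendix}

\subsection{Proof of Lemma \ref{structure}}\label{appA}

We propagate inequalities through value iteration, as in \cite{source,koole}, and then use the vanishing discount method of \cite{sennott}.

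Multiply the definition of $W$ by a discount factor $\beta<1$, keeping $W(\Delta,-1)=W(\Delta,0)+c$. Consider the following properties on $\Delta\ge1$, all of which hold for $V=0$.
\begin{enumerate}
\item[(P1)] $V(\Delta,0)$ and $V(\Delta,q)-pV(\Delta,q-1)$, $q\ge1$, are nondecreasing in $\Delta$. Hence so is every $V(\Delta,q)$.
\item[(P2)] $0\le m\le c$, and $m$ is nondecreasing in $\Delta$.
\item[(P3)] $m(\Delta,q)\le p\,m(\Delta,q-1)+s\,m(1,q-1)$ for $q\ge1$.
\end{enumerate}
Assume them for $V$, and let $V'=\Delta+W-G^+$ be the next iterate.

By (P1), $W$, $S$ and $G$ are nondecreasing in $\Delta$. So $V'(\cdot,0)$ is a minimum of two nondecreasing functions. For $q\ge1$,
\[
V'(\Delta,q)-pV'(\Delta,q-1)=s\Delta+sW(0,q-1)+\min\{G(\Delta,q),0\}+pG^+(\Delta,q-1),
\]
which is also nondecreasing. This proves (P1) for $V'$.

By \eqref{Mavg}, (P2) and (P3), we have $0\le M\le\Mb\le c$, and both $M$ and $\Mb$ are nondecreasing in $\Delta$. By \eqref{GS}, $G$ is then nondecreasing in $q$, and
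\[
m'=M+(S-M)^+-(S-\Mb)^+=\min\{\Mb,\max\{M,S\}\}.
\]
This gives (P2) for $V'$. It also gives, for $1\le q<B$,
\[
m'(\Delta,q)\le\Mb(\Delta,q)\le p\,m'(\Delta,q-1)+sM(0,q-1).
\]
Since $M(0,q-1)\le m'(1,q-1)$, (P3) follows. The case $q=B$ is trivial.

The discounted value function $V_\beta=O(\Delta)$ therefore satisfies (P1)--(P3). Let $U(\Delta)=V_\beta(\Delta,0)-V_\beta(1,0)$. The option of attempting shows that $0\le U(\Delta)\le\Delta+c+pU(\Delta+1)$. So $U(\Delta)\le\sum_{i\ge0}p^i(\Delta+i+c)$. By (P2), $V_\beta-V_\beta(1,0)$ is thus bounded below and is $O(\Delta)$, uniformly in $\beta$. Also $(1-\beta)V_\beta(1,0)\le c+1/s$.

A subsequential limit as $\beta\to1$ solves \eqref{bellman} and satisfies (P1)--(P3). Its constant is a lower bound on every average cost by the Abelian theorem. The minimizing policy attains it because $V$ is bounded below. The computations above, applied to the limit, give (a)--(c). The thresholds are finite since $G(\Delta,0)\ge s\Delta-c$.

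Since $\lambda<1$, any policy with finite thresholds reaches $(1,0)$ from every state, in a time with an exponential tail. Let $V$ and $\widetilde V$ be two such solutions vanishing at $(1,0)$. Under the threshold policy of $V$, the difference $\widetilde V-V$ is a submartingale. Stopping at $(1,0)$ gives $\widetilde V\le V$, and symmetry gives equality. Continuity follows from uniqueness and the uniform bounds.

\subsection{Proof of Lemma \ref{identities}}\label{appB}

We have
\begin{align*}
G(\Delta,q)-G(\Delta-1,q)&=w(\Delta,q)-p\,w(\Delta,q-1),\\
M(\Delta,q-1)-M(\Delta-1,q-1)&=w(\Delta,q-1)-w(\Delta,q).
\end{align*}
Both left sides are nonnegative, which gives the first claim. Substituting \eqref{bellman} into $W(\Delta-1,q)=V(\Delta,q)-\lambda m(\Delta,q)$ gives the identity in \eqref{wz}. Inserting that identity in the first line above gives \eqref{lookahead}.

By \eqref{bellman}, $V(\Delta+1,q)-V(\Delta,q)\ge1+p\inf w$. So $\inf w\ge1+p\inf w$, and $w\ge1/s$.

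For $\Delta\ge\Delta_q$ we have $V(\Delta+1,q)-V(\Delta,q)=1+p\,w(\Delta+1,q-1)$. Averaging over the arrival gives \eqref{wrec}. For $\Delta\ge\Delta_0$, the same relation shows that $w(\Delta,q)-1/s$ is $p$ times an average of $w(\Delta+1,\cdot)-1/s$. Linear growth forces $w(\Delta,\cdot)=1/s$, and hence $M(\Delta,\cdot)=M(\Delta-1,\cdot)$.

For $\Delta\ge\Delta_q$ and $1\le q<B$, \eqref{Mavg} and \eqref{cases} give
\begin{equation}\label{z3}
z(\Delta,q)=p[\lambda z(\Delta+1,q)+(1-\lambda)z(\Delta+1,q-1)]+s\,z(0,q-1).
\end{equation}
Subtracting this from \eqref{wrec} and using \eqref{wz} gives \eqref{Grec}.

Finally, let $N=\Delta_1\ge2$. By \eqref{lookahead}, \eqref{wz} and Lemma \ref{structure}(c),
\[
0>G(N-1,1)\ge N+p[z(N,0)-N]-p\,z(N,0)-s\,z(0,0)=s[N-z(0,0)].
\]

\subsection{Proof of Lemma \ref{sensitivity}}\label{appC}

Since $\Delta_0\le\lceil c\rceil$, only finitely many threshold vectors occur. Fix one, and impose $V(1,0)=0$ and $V(\Delta+1,q)=V(\Delta,q)+1/s$ for $\Delta\ge\Delta_0$. Its evaluation equations form a finite linear system with coefficients affine in $\lambda$. The system is nonsingular because $(1,0)$ is reachable from every state. So its solution is rational in $\lambda$. The vector is the optimal one exactly when finitely many rational functions $G(\Delta,q)$ have prescribed signs. This gives the partition.

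Work on one open interval, with $0\le q<B$. By \eqref{cases}, \eqref{GS} and \eqref{lookahead},
\begin{align}
z(\Delta,q)&=(1-\lambda)z(\Delta+1,q)+\lambda z(\Delta+1,q+1),&&0\le\Delta<\Delta_{q+1},\label{z1}\\
z(\Delta,q)&=(1-\lambda)z(\Delta+1,q)+\lambda[\Delta+1+p\,w(\Delta+1,q)],&&\Delta_{q+1}\le\Delta<\Delta_q.\label{z2}
\end{align}
For $\Delta\ge\Delta_q$, \eqref{z3} holds if $q\ge1$, and $z=g+\lambda c$ if $q=0$.

Differentiating the explicit $\lambda$ in \eqref{wrec}, \eqref{z3} or \eqref{z1} produces a nonpositive term, because $z$ and $w$ are nonincreasing in $q$. In \eqref{z2} it produces
\[
[z(\Delta,q)-z(\Delta+1,q)]/\lambda=m(\Delta,q)-m(\Delta+1,q)\le0 .
\]
Put $x=\dot z-m$ and $y=\dot w-m$. Note that $x(\cdot,B)=\dot g\le0$, and that $m$ itself satisfies \eqref{z3} and \eqref{z1}. We obtain three cases.

\textbf{Case 1.} For $\Delta<\Delta_{q+1}$,
\[
x(\Delta,q)\le(1-\lambda)x(\Delta+1,q)+\lambda x(\Delta+1,q+1).
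\]

\textbf{Case 2.} For $\Delta_{q+1}\le\Delta<\Delta_q$,
\[
x(\Delta,q)=(1-\lambda)x(\Delta+1,q)+\lambda p\,y(\Delta+1,q)-\lambda s\,m(\Delta+1,q).
\]

\textbf{Case 3.} For $\Delta\ge\Delta_q$ and $q\ge1$,
\begin{align*}
x(\Delta,q)&\le p[\lambda x(\Delta+1,q)+(1-\lambda)x(\Delta+1,q-1)]+s\,x(0,q-1),\\
y(\Delta,q)&\le p[\lambda y(\Delta+1,q)+(1-\lambda)y(\Delta+1,q-1)].
\end{align*}
For $\Delta\ge\Delta_0$ and $q=0$, we have $x=\dot g\le0$ and $y=-c$.

In Cases 1 and 2 with $\Delta\ge1$, \eqref{wz} gives $y=x$. Both functions are constant in $\Delta$ for $\Delta\ge\Delta_0$, so their joint maximum $R$ over the levels $q<B$ is attained.

Suppose $R>0$. Then $R$ is attained by $x$, since $y\le pR$ in Case 3. Choose a maximizer of $x$ with the lowest level. In Case 1, $(\Delta+1,q)$ is again a maximizer, so we may assume that Case 2 or Case 3 holds. Case 2 gives $R\le(1-\lambda s)R$. Case 3 gives $R\le0$ or $x(0,q-1)=R$. Each is a contradiction, so $x\le0$.

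Now let $v=-\frac{d}{d\lambda}G^+-m$, which is also constant in $\Delta$ for $\Delta\ge\Delta_0$. For $\Delta<\Delta_q$ we have $v=-m\le0$. For $q=0$ and $\Delta\ge\Delta_0$, \eqref{G0} gives $v=\dot g\le0$. In the remaining states, differentiate \eqref{Grec} and use that $G^+$ is nondecreasing in $q$. This gives $v(\Delta,q)\le s\,x(0,q-1)+p\max v$. Hence $v\le0$, which is the stated bound.

Finally, let $p=0$ and $J=\max\{\dot z(0,0),0\}$. The three cases give, respectively,
\begin{align*}
\dot z(\Delta,q)&\le(1-\lambda)\dot z(\Delta+1,q)+\lambda\dot z(\Delta+1,q+1),\\
\dot z(\Delta,q)&\le(1-\lambda)\dot z(\Delta+1,q),\\
\dot z(\Delta,q)&=\dot z(0,q-1)\qquad(q\ge1).
\end{align*}
The same argument with a lowest maximizer shows that $\dot z\le J$ on all levels $q\ge1$. If $J>0$, the first two lines then give $\dot z(\Delta,0)\ge J$ for all $\Delta\le\Delta_0$, by induction on $\Delta$. But $\dot\theta=\dot z(\Delta_0,0)$, so differentiating \eqref{price} gives $\sum_{\Delta=1}^{\Delta_0}\dot z(\Delta,0)=0$. Hence $J=0$.

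\subsection{Proof of Lemma \ref{large}}\label{appD}

At $\lambda=0$ and $c=c_n$, the optimal cost is $g_0=n+1/s$ by \eqref{price}. Threshold $n$ is optimal there, and an attempt at an age below $n$ is strictly suboptimal.

Return to $\lambda=1/(1+sn)$. In the long run, purchases plus arrivals equal attempts plus overflows. So in the stationary regime of the optimal policy,
\[
g+\lambda c=\E[\Delta+ca]+c\Pr\{\text{overflow}\}.
\]
The Bellman equation for $\lambda=0$ and $q=0$ shows that $\E[\Delta+ca]\ge g_0$. The inequality is strict if attempts at ages below $n$ have positive probability. Start from the recurrent state $(1,0)$, and consider a long run of slots with an arrival and no blocking. Since $n\ge2$, the run contains such an early attempt or an overflow. Thus $g+\lambda c>g_0$, that is, $\theta>n$.

For the second claim, start at $(1,j)$ with $j\ge1$ and attempt exactly when $\Delta\ge n$. Let $T$ be the hitting time of $(1,0)$, and let $F$ be the number of overflows before $T$. The cycles between deliveries are i.i.d. and do not depend on the battery. On average a cycle has $1/s$ attempts and $\lambda(n-1+1/s)<1/s$ arrivals.

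By Foster's criterion, the hitting time $T_\infty$ for an unlimited battery has finite mean. With the same arrivals and channel states, $T\le T_\infty$ and $F\le T_\infty\mathbf 1\{j+T_\infty>B\}$. So $\E F\to0$ as $B\to\infty$.

Before time $T$, the number of purchases equals attempts minus arrivals, minus $j$, plus $F$. By Wald's identity, the expected sum of $\Delta+ca$ is $g_0\E T$, and the expected number of arrivals is $\lambda\E T$. The Bellman inequality along this policy therefore gives
\[
V(1,j)-V(1,0)\le(g_0-\lambda c-g)\E T-jc+c\,\E F\le-jc+c\,\E F .
\]
Hence $\sum_{i<j}m(1,i)\ge jc-o(1)$. As $m\le c$ and $j$ is arbitrary, $m(1,i)\to c$ for every $i$. Equation \eqref{Mavg} gives $m(0,i)\to c$, and monotonicity in $\Delta$ completes the proof.

\end{document}
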